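\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Wass}{\mathsf{W}_1}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Pall}{\mathcal{P}}
\newcommand{\Ptame}{\mathcal{P}_{\mathsf{tame}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Generalization without a Manifold\\ in Regularized Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model that minimizes the empirical score matching loss exactly
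returns its training data. Regularization can stop this, but it is a separate
question whether the model then produces anything new. The standard guarantees
that it does require a smooth density on a manifold. This paper shows that one
smooth latent factor is enough, and determines what such factors are worth. The
data have the form $G(U,\omega)$, where $G$ is a $C^\beta$ embedding in the uniform
variable $U\in[0,1]^m$, its dependence on $\omega$ is arbitrary, and the support
has dimension $k$. The score is learned by ReLU networks under a penalty $\lambda$
per weight, with no knowledge of this structure. Given $N$ samples, the model
memorizes when $\lambda$ is slightly below $1/N$. When $\lambda$ is slightly above
$1/N$, its Wasserstein error is $N^{-\kappa+o(1)}$, with constants polynomial in the
ambient dimension. The exponent $\kappa$ is explicit, it exceeds the exponent $1/k$
of memorization whenever $k>2$, and for $k\ge m+1$ no estimator can improve it. If
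$G$ is Lipschitz in a $(k-m)$-dimensional variable $\omega$, then up to two rough
dimensions cost nothing: the rate is that of a smooth $k$-dimensional manifold. By
contrast, Tikhonov regularization of the score does no better than memorization
even on a flat cube.
\end{abstract}

\section{Introduction}

\subsection{Context}

A generative model receives independent samples $x^1,\dots,x^N$ from an unknown
distribution $p$ and is asked for more. For score-based diffusion models
\cite{song} the basic obstacle is memorization: the exact minimizer of the
training loss sends the sampler back to the training points. Baptista, Dasgupta,
Kovachki, Oberai and Stuart \cite{bdkos} explain this through the Voronoi diagram
of the data and compare several remedies, among them a Tikhonov penalty and a
restriction on the size of the network. In their experiments these have much the
same effect on copying. They ask for regularizers with guarantees on the generated
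distribution, and they point out that moving samples off the training set is not
the same as creating novel content.

There is a simple test for novelty. If $p$ is spread over a set of dimension $k$,
then the training points are about $N^{-1/k}$ apart, and no distribution carried
by them is closer to $p$ than this in the Wasserstein distance $\Wass$. A model
with error much smaller than $N^{-1/k}$ must fill the gaps between the training
points, and must fill them correctly.

Diffusion models are known to pass this test when $p$ has a smooth density on a
smooth manifold. That hypothesis asks for smoothness in \emph{every} direction in
which the data vary, and data often have it in only some. An image depends
smoothly on the lighting, but not on the identity of the object. An invariant
measure of a chaotic flow is smooth along trajectories and may be fractal across
them. The smooth directions are unknown and change from point to point. Our aim is
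to decide whether regularization creates novel content for such data, and how
much.

\subsection{Contributions and Overview}

We study distributions that are arbitrary mixtures of smooth $m$-dimensional
pieces, called leaves, which may cross one another. There are three contributions.
\begin{enumerate}
\item[(i)] We show that a diffusion model with a penalty $\lambda$ on network size
passes from memorization to generalization within a polylogarithmic window around
$\lambda=1/N$. At the upper end of the window it beats memorization by a power of
$N$ on these distributions, provided $k>2$. The method is told only $N$ and the
ambient dimension.
\item[(ii)] We find the minimax exponent for these distributions and show that the
model attains it. This holds for all parameters when the family of leaves is
small, and outside one strip of parameters when it is arbitrary. The exponent has
two regimes that do not occur for manifolds.
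\item[(iii)] We show that the Tikhonov-regularized sampler of \cite{bdkos} cannot
improve on the rate of memorization, whatever its parameter.
\end{enumerate}
Section~\ref{sec:model} defines the model. Section~\ref{sec:theory} contains (i)
and (ii), and Section~\ref{sec:tik} contains (iii). Section~\ref{sec:disc} lists
what remains open. The lemmas are proved in Appendix~\ref{app}.

\subsection{Literature Review}

The dynamics of memorization are analyzed in \cite{bdkos,wan}. Explicit remedies
include a floor on the density \cite{wwy}, penalties on derivatives, which make
the training problem well posed when their order exceeds half the dimension
\cite{rt}, and noise aligned with estimated tangent spaces \cite{cdc}.

For a density with $\alpha$ derivatives on a sufficiently smooth $k$-dimensional
manifold, $k>2$, the minimax rate in $\Wass$ is $N^{-(1+\alpha)/(k+2\alpha)}$
\cite{nwb,divol,ty23}. The work closest to ours shows that diffusion models with
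networks of limited size nearly attain it: \cite{oko} on a cube or a subspace,
\cite{ty24} on a manifold, and \cite{adr} with mild dependence on the ambient
dimension. The paper \cite{shh} shows that smoothness of the manifold alone lets a
model cover it. Smooth images of a single latent cube are treated in
\cite{sal,yp}. In all of this work the support is described by maps that are
smooth in every variable. If only a dimension is assumed, as in \cite{cbb}, then
the empirical measure already has the best possible exponent \cite{wb}, so the
bounds cannot distinguish generalization from memorization. Invariance under a
\emph{known} group lowers the effective dimension \cite{tj}. To our knowledge the
exponents found here, for unknown leaves and a rough transverse structure, are new
even without reference to diffusion models.

Several of our tools are borrowed. One network per dyadic band of noise levels,
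and the resulting multiscale bound on $\Wass$, come from \cite{oko}. The oracle
inequality is of the usual kind \cite{bbm}. Moment matching for Gaussian mixtures
is from \cite{gv}, approximation by random sampling is due to Maurey
\cite{pisier}, and its use level by level is in the spirit of \cite{carl}. Networks
are built by bit extraction \cite{bmm}. The lower bound is an argument of Assouad
type, with perturbations shaped like curvelets \cite{cd}.

\section{Score-Based Generative Modeling with a Size Penalty}\label{sec:model}

Subsection~\ref{ssec:proc} fixes notation for the diffusion, and
Subsection~\ref{ssec:learn} defines the regularized loss and the sampler.

\subsection{Forward and Reverse Processes}\label{ssec:proc}

Let $p$ be a probability measure on the closed unit ball of $\R^d$, and let $p^N$
be the empirical measure of $N\ge3$ independent samples from it. We use the
variance exploding process, indexed by its standard deviation $\sigma$. Let
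$X\sim p$ and $Z\sim\mathcal N(0,I_d)$ be independent, and let $\phi_\sigma$ be the
density of $\sigma Z$. Then $X+\sigma Z$ has density $p_\sigma=p*\phi_\sigma$, and
the best predictor of the noise is
\[
f_p(x,\sigma)=\E[Z\mid X+\sigma Z=x]=-\sigma\nabla\log p_\sigma(x).
\]
In the time variable $s=-\ln\sigma$, the reverse SDE driven by a predictor $f$ is
\begin{equation}\label{eq:sde}
\dd x=-2\sigma f(x,\sigma)\,\dd s+\sqrt2\,\sigma\,\dd W_s .
\end{equation}
For $f=f_p$ it carries $p_\sigma$ to $p_{\sigma'}$ whenever $\sigma'<\sigma$
\cite{song}.

\subsection{Regularized Learning of the Noise}\label{ssec:learn}

Put $B=\ln N$, $J=\lceil3\log_2N\rceil$ and $\sigma_j=2^{-j}N$, so that
$N^{-2}/2<\sigma_J\le N^{-2}$. For $0\le j<J$ we write $\int_j$ for integration over
the band $[\sigma_{j+1},\sigma_j]$ against $\dd\sigma/\sigma$, and we set
$\rho_j=\min(\sigma_j,1)$.

A \emph{network} $f$ is a directed acyclic graph with inputs $(x,\sigma,1)$, ReLU
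hidden units, and $d$ linear outputs, each clipped to $[-B,B]$. Its weights belong
to a fixed finite set containing $\{-1,\frac12,1,2\}$, for instance the floating
point numbers. Its size $|f|$ is the number of edges. In each band we minimize the
usual denoising loss plus a multiple of the size, over all networks:
\begin{equation}\label{eq:loss}
\hat f_j\in\operatorname*{argmin}_f\;
\frac1N\sum_{n=1}^N\int_j\E_Z|f(x^n+\sigma Z,\sigma)-Z|^2+\lambda|f| .
\end{equation}
For $\lambda>0$ only finitely many networks compete, and ties are broken in a fixed
order. To generate a sample, draw $x\sim\mathcal N(0,\sigma_0^2I_d)$, solve
\eqref{eq:sde} down to $\sigma_J$ with $f=\hat f_j$ in band $j$, and apply the
projection $\Pi$ onto the unit ball. We denote by $q_\lambda$ the law of the result,
given the training set.

\section{Theory of Generalization}\label{sec:theory}

Subsection~\ref{ssec:main} states the main theorem and Subsection~\ref{ssec:dmain}
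interprets it. The upper bounds are proved in Subsection~\ref{ssec:upper} and the
lower bound in Subsection~\ref{ssec:lower}.

\subsection{Set-Up and Main Theorem}\label{ssec:main}

Fix an integer $m\ge1$ and real numbers $k\in[m,d]$, $\beta>1$ and $L\ge1$. A
\emph{leaf} is a map $G:[0,1]^m\to\R^d$ with
\[
\|G\|_{C^\beta}\le L,\qquad |G(u)-G(u')|\ge|u-u'|/L .
\]
The first condition means that the partial derivatives of order at most
$\lceil\beta\rceil-1$ have Euclidean norm at most $L$, and that those of the highest
order are H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant
$L$.

\begin{definition}\label{def:class}
The class $\Pall$ consists of the laws of $G(U)$, where $U$ is uniform on $[0,1]^m$
and $G$ is an independent random leaf, whose support lies in the unit ball and can
be covered by $Lr^{-k}$ balls of radius $r$ for every $r\le1$. The subclass
$\Ptame$ is defined by the further requirement that $G$ takes its values in a set
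of leaves which, for every $r\le 1$, can be covered by $Lr^{-(k-m)}$ balls of radius
$r$ in the uniform norm.
\end{definition}

With each class we associate an effective smoothness,
\[
\alpha=\beta-1\ \text{ for }\Ptame,\qquad
\alpha=\min\Bigl\{\beta-1,\ \frac m2\Bigl(1-\frac1\beta\Bigr)\Bigr\}\ \text{ for }\Pall,
\]
and an exponent
\begin{equation}\label{eq:kappa}
\kappa=\min\Bigl\{\frac12,\ \frac{1+\alpha}{k+2\alpha},\ \frac1{k_*}\Bigr\},
\qquad k_*=k-m+\frac m\beta .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\mathcal Q$ be either $\Pall$ or $\Ptame$, let $\kappa$ be its exponent, and let
$\gamma>0$. There is a constant $C$, independent of $d$, $N$ and $\lambda$, such that
the following hold.
\begin{enumerate}
\item[(a)] \emph{Memorization.} For every $\lambda>0$ and every training set in the
unit ball,
\[
d_{\mathrm{TV}}\bigl(q_\lambda,\ \Pi_\#(p^N*\phi_{\sigma_J})\bigr)
\le C(d\ln N)^C\bigl(N^{-1}+\sqrt{\lambda N}\bigr).
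\]
\item[(b)] \emph{Generalization.} If $d(\ln N)^4/N\le\lambda\le1$, then
\[
\sup_{p\in\mathcal Q}\E\,\Wass(q_\lambda,p)\le C\,d^{\,C}N^\gamma\lambda^\kappa .
\]
\item[(c)] \emph{Optimality.} If $\mathcal Q=\Pall$, assume that $k\ge m+1$. There are
$L_0,c>0$, depending only on $(d,m,k,\beta)$, such that for $L\ge L_0$ every
estimator $\hat q$ based on $N$ samples satisfies
\[
\sup_{p\in\mathcal Q}\E\,\Wass(\hat q,p)\ge c\,N^{-\kappa}/\sqrt{\ln N}.
\]
\end{enumerate}
\end{theorem}

\subsection{Discussion of Main Theorem}\label{ssec:dmain}

Fix $d$. If $\lambda N$ is below a suitable negative power of $\ln N$, then by (a)
the model returns a training point, up to noise of size $N^{-2}$. If
$\lambda=d(\ln N)^4/N$, then by (b) and (c) the same model has the best exponent
available to any method. This one choice of $\lambda$ serves both classes and all
$(m,k,\beta)$.

\begin{example}
Let $X=G(U,\omega)$ lie in the unit ball, with $\omega$ independent of $U$ and each
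$G(\cdot,\omega)$ a leaf. For $k=d$ and large $L$ the covering condition is
automatic, so the law of $X$ belongs to $\Pall$ with no further assumption. If
$\omega$ ranges over a set with covering numbers $O(r^{-(k-m)})$ and $G$ is
Lipschitz in $\omega$, then the law belongs to $\Ptame$ for large $L$, whatever the
distribution of $\omega$.
\end{example}

\begin{example}
Let $p$ be invariant under the flow $\Psi_t$ of a smooth vector field with no zero
on the support of $p$. If $X'\sim p$, then $\Psi_{cU}(X')\sim p$, and
$u\mapsto\Psi_{cu}(X')$ is a leaf for small $c$ and large $L$. So $p\in\Pall$ with
$m=1$ and any $\beta$, even if its support is a strange attractor. The model is
given neither the vector field nor any trajectory.
\end{example}

Suppose that $k>2$. Each term in \eqref{eq:kappa} then exceeds $1/k$, and there are
three regimes.

\emph{Few rough dimensions.} For $\Ptame$ with $k-m\le2$ we have
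$\kappa=\beta/(k+2\beta-2)$. This is the exponent for a $C^{\beta-1}$ density on a
smooth $k$-dimensional manifold, although $k$ need not be an integer and no
regularity of the distribution is assumed in $k-m$ of the dimensions.

\emph{Many rough dimensions.} For $\Ptame$ with $k-m\ge2$ we have $\kappa=1/k_*$: each
smooth factor removes $1-1/\beta$ from the dimension. For $k=10$, $m=8$ and
$\beta=4$, in either class, the error falls from $N^{-1/10}$ to $N^{-1/4}$.

\emph{Crossing leaves.} The two classes have the same exponent if $m\ge2\beta$ or
$k_*\ge4$. Otherwise the exponent of $\Pall$ is $(1+\alpha)/(k+2\alpha)$ with
$\alpha=\frac m2(1-\frac1\beta)$. The hardest distributions then superpose many
families of leaves, whose fluctuations partly cancel, and they behave like
densities with $\alpha$ derivatives. For very smooth curves in $\R^3$ the exponent
approaches $3/8$, against $1/3$ for memorization and $1/2$ for a tame family. The
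half derivative gained here recalls velocity averaging in kinetic theory
\cite{glps}.

The inequality $\kappa>1/k$ has the following meaning for individual samples.

\begin{corollary}\label{cor:novel}
Let $k>2$ and $\lambda=d(\ln N)^4/N$, and let $p\in\mathcal Q$ give mass at most
$Lr^k$ to every ball of radius $r$. A generated sample $Y$ can be coupled with a
sample $X\sim p$, independent of the training set, so that for every
$\eta<\kappa-1/k$,
\[
\Prob\bigl(|Y-X|\le N^{-\eta}\min_n|X-x^n|\bigr)\to1\qquad(N\to\infty).
\]
\end{corollary}

\begin{proof}
Given the training set, couple $q_\lambda$ and $p$ optimally. Let
$0<2\gamma<\kappa-1/k-\eta$ and $r=N^{-1/k-\gamma}$. Then
$\Prob(\min_n|X-x^n|\le r)\le LNr^k\to0$. By Theorem~\ref{thm:main}(b),
$\E|Y-X|=O(N^{\gamma-\kappa})=o(N^{-\eta}r)$. Apply Markov's inequality.
\end{proof}

Thus $Y$ is as far from the training set as a new sample would be, and it is closer
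to the support than to the training set by a power of $N$.

\subsection{Analysis: Memorization and Generalization}\label{ssec:upper}

In this subsection, and in the proofs of its lemmas, $C$ may depend on
$(m,k,\beta,L,\gamma)$ and on the set of weights. We write $a\lesssim a'$ for
$a\le C(dB)^CN^\gamma a'$. We assume that $N$ is large and $d\le N$, since (a) and (b)
are otherwise trivial. The error of a network in band $j$ is
\[
\Err_j(f;p)=\int_j\E_{x\sim p_\sigma}|f(x,\sigma)-f_p(x,\sigma)|^2\le CdB^2 .
\]

\begin{remark}
At noise level $\sigma$, the empirical score needs about $\sigma^{-k}$ points to
cover the support, and with fewer its weights collapse onto single points. A
piece of leaf of length $\sigma^{1/\beta}$ is within $O(\sigma)$ of a polynomial, and
it does the work of $\sigma^{-m(1-1/\beta)}$ points. So $\sigma^{-k_*}$ randomly
chosen pieces suffice, however they cross, and a network can store each one
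cheaply. To reach $\Wass$ error $\epsilon$ we need more, namely relative accuracy
$\epsilon/\sigma$ at every level $\sigma\ge\epsilon$. For this we sample corrections
to the polynomials at all shorter lengths, and $\alpha$ measures what these cost.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
The four lemmas used here are stated below.

For (a), apply Lemma~\ref{lem:net} with $p^N$ in place of $p$ and with $\pi=p^N$. It
gives a network of size at most $CN(dB)^C$ with $\Err_j(f;p^N)\le CdB^2N^{-2}$. The
first term of \eqref{eq:loss} equals $\Err_j(f;p^N)$ plus a constant, so
\[
\Err_j(\hat f_j;p^N)\le C(dB)^C(N^{-2}+\lambda N).
\]
Now use \eqref{eq:tv} with $p^N$ in place of $p$.

For (b), put $\epsilon=\lambda^\kappa$, so that $N^{-1}\le\lambda\le\epsilon^2$. If
$\rho_j\ge\epsilon$, then Lemmas~\ref{lem:approx} and~\ref{lem:net} give a network,
depending on $p$ but not on the samples, with
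$\Err_j(f;p)+\lambda|f|\lesssim(\epsilon/\rho_j)^2$. By Lemma~\ref{lem:oracle},
\[
\E\,\Err_j(\hat f_j;p)\lesssim(\epsilon/\rho_j)^2 .
\]
If $\rho_j<\epsilon$, this bound holds trivially. Inserting it into \eqref{eq:w1}
gives $\E\,\Wass(q_\lambda,p)\le C(dB)^CN^{\gamma/2}\epsilon$, which implies (b).
\end{proof}

\paragraph{Sampling and Estimation.}
In the next three lemmas $p$ is any probability measure on the unit ball.

\begin{lemma}\label{lem:sample}
Let $q$ be the law generated by networks $f_0,\dots,f_{J-1}$, and put
$\Err_j=\Err_j(f_j;p)$. Then
\begin{align}
d_{\mathrm{TV}}(q,\Pi_\#p_{\sigma_J})&\le N^{-1}+\Bigl(\sum_j\Err_j\Bigr)^{1/2},\label{eq:tv}\\
\Wass(q,p)&\le C\sqrt d\,B\Bigl(N^{-1}+\sum_j\rho_j\,\Err_j^{1/2}\Bigr).\label{eq:w1}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:oracle}
If $\lambda\ge dB^4/N$, then every fixed network $f$ satisfies
\[
\E\,\Err_j(\hat f_j;p)\le3\Err_j(f;p)+2\lambda|f|+3\lambda .
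\]
\end{lemma}

\paragraph{Approximation by Patches.}
For a leaf $G$ and a dyadic length $\ell\le1$, let $G_\ell$ be the map which, on each
dyadic cube of side $\ell$, equals the Taylor polynomial of $G$ of degree
$\lceil\beta\rceil-1$ at the center. Then $|G-G_\ell|\le C\ell^\beta$. A \emph{patch}
for band $j$ is either a Dirac mass in the unit ball or the law of $G_\ell(U_Q)$,
where $\ell^\beta\le\sigma_j$ and $U_Q$ is uniform on a dyadic cube $Q$ with side in
$[1/N,\ell]$. Put $\Phi_\sigma=(\phi_\sigma,-\sigma\nabla\phi_\sigma)$. For a
vector-valued function $\Psi(x,\sigma)$ and a signed measure $\pi$, define the
Hilbert norms
\[
\|\Psi\|_j^2=\int_j\int_{\R^d}\frac{|\Psi(x,\sigma)|^2}{p_\sigma(x)}\,\dd x,
\qquad \|\pi\|_j=\|\Phi_\sigma*\pi\|_j .
\]

\begin{lemma}\label{lem:net}
Let $\pi$ be a linear combination of $K\le N^C$ patches with coefficients in
$[-1,1]$. There is a network $f$ with
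\[
|f|\le CK(dB)^C,\qquad \Err_j(f;p)\le CdB^2\bigl(\|\pi-p\|_j^2+N^{-2}\bigr).
\]
\end{lemma}

The last lemma is the source of the exponent \eqref{eq:kappa}.

\begin{lemma}\label{lem:approx}
Let $p\in\mathcal Q$, $N^{-1}\le\lambda\le1$, $\epsilon=\lambda^\kappa$ and
$\rho_j\ge\epsilon$. There is a linear combination $\pi$ of $K$ patches, with
coefficients in $[-1,1]$, such that
\[
\lambda K+\|\pi-p\|_j^2\lesssim(\epsilon/\rho_j)^2 .
\]
\end{lemma}

\subsection{Analysis: Optimality}\label{ssec:lower}

Constants may now depend on $d$. We superpose $M$ families of parallel leaves with
different slopes. In each family, every bundle of length $\ell$ and thickness $w$
is bent independently, by an amount of order $aw$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Mixtures of two fixed disjoint leaves, with weights $\frac12\pm\frac18N^{-1/2}$,
belong to $\Ptame$. Le Cam's two-point argument gives the lower bound $cN^{-1/2}$.
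This settles $k\le2$, where $\kappa=\frac12$, and it settles bounded $N$.

Let $k\ge m+1$ and put $\alpha'=\frac m2(1-\frac1\beta)$, so that $k=k_*+2\alpha'$.
Apply Lemma~\ref{lem:lower} below with $n=m$ and the following parameters, rounding
first $w$ and then $\ell$ up to a power of two.
\[
\begin{array}{c|c|c|c|c}
w&\ell&a&M&aw/\sqrt M\\ \hline
N^{-1/(k+2\beta-2)}&w&w^{\beta-1}&1&N^{-\beta/(k+2\beta-2)}\\
N^{-1/k_*}&w^{1/\beta}&1&1&N^{-1/k_*}\\
N^{-1/(k+2\alpha')}&w^{1/\beta}&1&(\ell/w)^m\asymp w^{-2\alpha'}&N^{-(1+\alpha')/(k+2\alpha')}
\end{array}
\]
Each row satisfies \eqref{eq:hard}. The first two apply to $\Ptame$ and all three
apply to $\Pall$. Together with $N^{-1/2}$ they give every term in \eqref{eq:kappa}.

It remains to treat $\Ptame$ when $2<k<m+1$. Then $m\ge2$ and
$\kappa=\beta/(k+2\beta-2)$, and we use the first row with $n=m-1$.
\end{proof}

\begin{lemma}\label{lem:lower}
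Let $1\le n\le k-1$ be an integer, let $w\le\ell\le1$ be powers of two, and let $M$
be $1$ or $(\ell/w)^n$. Suppose that $a,w\ge N^{-2}$ and that, for some constant
$C_1$,
\begin{equation}\label{eq:hard}
a\le\min(1,\ell^\beta/w),\qquad Na^2\ell^nw^{k-n}\le C_1M^2 .
\end{equation}
There is a finite family of distributions on which every estimator has worst-case
expected $\Wass$ error at least $c\,aw/\sqrt{M\ln N}$. For $L\ge L_0$, the family
lies in $\Pall$ if $n=m$. It lies in $\Ptame$ if $n=m$ and $M=1$, and also if $n=m-1$
and $\ell=w$.
\end{lemma}

\section{Comparison with Tikhonov Regularization}\label{sec:tik}

The Tikhonov penalty of \cite[Section 5.1]{bdkos}, with weight $c/\sigma^2$,
multiplies the empirical score by $\sigma^2/(c+\sigma^2)$. In the variable
$\tau=\sigma^2$ the resulting sampler solves
\begin{equation}\label{eq:tik}
\frac{\dd x}{\dd\tau}=\frac{x-\mathsf x_N(x,\tau)}{2(c+\tau)},\qquad
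\mathsf x_N=\sum_nw_nx^n,\qquad w_n\propto e^{-|x-x^n|^2/2\tau},
\end{equation}
with $\sum_nw_n=1$, from $x(\tau_0)\sim\mathcal N(0,\tau_0I_d)$ down to $\tau=0$. Let
$q^{\mathsf{Tik}}$ be the law of $x(0)$. The distribution in the next proposition
belongs to $\Ptame$ for every $m\le k$ and every $\beta$, with $L$ large.

\begin{proposition}
Let $k<d$ be a positive integer, and let $p$ be uniform on a $k$-dimensional cube
contained in the unit ball and in the hyperplane $\{x_d=0\}$. There is $c'>0$ such
that $\E\,\Wass(q^{\mathsf{Tik}},p)\ge c'N^{-1/k}$ for all $N$, all $c>0$ and all
$\tau_0\ge4$.
\end{proposition}

\begin{proof}
Put $h=N^{-1/k}$ and let $\delta>0$ be a small constant. The last coordinate of
$x(0)$ is a centered Gaussian with variance $c\tau_0/(c+\tau_0)$. This proves the
claim if $\sqrt c\ge\delta^3h$, so suppose that $\sqrt c<\delta^3h$.

Write $b$ for the vector field in \eqref{eq:tik} and $\nu_\tau=p^N*\phi_{\sqrt\tau}$.
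The heat equation gives
\[
\partial_\tau\nu_\tau+\nabla\cdot(b\,\nu_\tau)=\frac c{c+\tau}\,\partial_\tau\nu_\tau,
\qquad\|\partial_\tau\nu_\tau\|_{L^1}\le\sqrt d/\tau .
\]
The initial law is within $\frac14$ of $\nu_{\tau_0}$ in total variation. By
Duhamel's formula, at $\tau_1=(\delta^2h)^2$ the law of the sampler is within
$\frac14+c\sqrt d/\tau_1\le\frac14+C\delta^2$ of $\nu_{\tau_1}$.

Call $x^n$ isolated if the distances $\Delta_l=|x^l-x^n|$, $l\ne n$, are at least
$4\delta h$ and satisfy $\sum_l\Delta_le^{-\Delta_l^2/4\tau_1}<\delta h$. The sum has
mean at most $CN(\delta^2h)^{k+1}$, so $x^n$ is isolated with probability at least
$1-C\delta$. If it is, then for $|x-x^n|\le\delta h$ and $\tau\le\tau_1$ we have
$w_l\le e^{-\Delta_l^2/4\tau_1}$, and hence $|\mathsf x_N-x^n|<\delta h$. As in the
invariance argument of \cite{bdkos}, the sampler cannot leave this ball. A sample
from $\nu_{\tau_1}$ lies in such a ball with probability at least $1-C\delta$. So
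$x(0)$ is within $\delta h$ of the training set with probability at least $\frac12$.

The $1$-Lipschitz function $\min(4\delta h,\min_n|x-x^n|)$ therefore has expected
value at most $\frac52\delta h$ at $x(0)$. Its mean under $p$ is at least
$4\delta h(1-C\delta^k)\ge3\delta h$.
\end{proof}

A large $c$ pushes samples off the support, and a small $c$ leaves them at the
training points. So Tikhonov regularization and under-parameterization, which look
alike when judged by the fraction of copies, differ by a power of $N$ in accuracy.

\section{Discussion and Future Work}\label{sec:disc}

A penalty on network size lets a diffusion model find smooth latent factors by
itself, and use them to generate new samples at the optimal rate. The data need
not lie on a manifold, and a penalty just large enough to rule out memorization
attains this rate.

Several questions remain. The upper and lower bounds differ by a factor
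$N^{o(1)}$, and we have not optimized the power of $d$. Since
$\Ptame\subset\Pall$, the exponent for $\Pall$ is also sharp when $k\le2$ or
$m\ge2\beta$. We do not know the minimax exponent of $\Pall$ in the remaining strip,
where $2<k<m+1$ and $m<2\beta$.

The theorem concerns exact minimizers of \eqref{eq:loss}, and says nothing about
whether gradient descent finds them. It also concerns the reverse SDE; the reverse
ODE would require more than mean square control of the score. Finally, it would be
natural to seek the corresponding exponents for conditional models, where the
observation may itself be one of the smooth factors.

\appendix
\section{Proofs of the Lemmas}\label{app}

\subsection{Sampling and Estimation}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
For $0\le j\le J$, let $P_j$ be the law of the solution of \eqref{eq:sde} that starts
from $p_{\sigma_0}$, uses $f_p$ while $\sigma>\sigma_j$, and uses the networks
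afterwards. Under $P_j$ the state $x_\sigma$ has law $p_\sigma$ for
$\sigma\ge\sigma_j$. All the drifts are Lipschitz in $x$, so Girsanov's theorem gives
\[
\mathrm{KL}(P_{j+1}\|P_j)=\Err_j,\qquad\mathrm{KL}(P_J\|P_0)=\sum_j\Err_j .
\]
The sampler differs from $P_0$ only in its initial law, and by at most $1/N$ in
total variation. Pinsker's inequality gives \eqref{eq:tv}.

Let $\varphi$ be $1$-Lipschitz, and put
$V=\varphi(\Pi x_{\sigma_J})-\varphi(\Pi x_{\sigma_j})$. We have $|V|\le2$,
$|f_i|\le\sqrt dB$ and $\E_{p_\sigma}|f_p|^2\le d$. By \eqref{eq:sde}, the $L^2$ norm
of $V$ is therefore at most $C\sqrt dB\rho_j$ under both $P_j$ and $P_{j+1}$. These
two measures give the same law to $x_{\sigma_j}$. Hence
\begin{align*}
\bigl|(\E_{P_j}-\E_{P_{j+1}})\varphi(\Pi x_{\sigma_J})\bigr|
&=\Bigl|\int V\bigl(\sqrt{\dd P_j}+\sqrt{\dd P_{j+1}}\bigr)
\bigl(\sqrt{\dd P_j}-\sqrt{\dd P_{j+1}}\bigr)\Bigr|\\
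&\le C\sqrt dB\rho_j\Err_j^{1/2},
\end{align*}
because relative entropy dominates squared Hellinger distance. Sum over $j$ and use
$\Wass(\Pi_\#p_{\sigma_J},p)\le\sqrt d\,\sigma_J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Write $\Err=\Err_j(\cdot\,;p)$ and $l_g(x)=\int_j\E_Z|g(x+\sigma Z,\sigma)-Z|^2$. The
empty network has loss at most $d$, so $|\hat f_j|\le d/\lambda\le N$. Listing the
endpoints and weight of each edge shows that there are at most $N^{CS}$ networks of
size $S\le N$.

For a network $g$ put $D_g=l_g-l_f$. Then $|D_g|\le CdB^2$ and
$\E D_g(X)=\Err(g)-\Err(f)$. The Cauchy--Schwarz inequality gives
\[
\E D_g(X)^2\le CdB^2\int_j\E_{p_\sigma}|g-f|^2\le CdB^2\bigl(\Err(g)+\Err(f)\bigr).
\]
By Bernstein's inequality and a union bound, with probability at least $1-1/N$,
every $g$ with $|g|\le N$ satisfies
\[
\Err(g)-\Err(f)\le\frac1N\sum_nD_g(x^n)+\frac12\bigl(\Err(g)+\Err(f)\bigr)
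+\frac{CdB^3}N(|g|+1).
\]
For large $N$ we have $CdB^3/N\le\lambda$. For $g=\hat f_j$, the average of $D_g$ is at
most $\lambda(|f|-|g|)$, so $\Err(\hat f_j)\le3\Err(f)+2\lambda(|f|+1)$. The
exceptional event contributes at most $CdB^2/N\le\lambda$ to the expectation.
\end{proof}

\subsection{Approximation by Patches}

Write $\rho=\rho_j$. Partition the support of $p\in\mathcal Q$ into a family
$\mathcal C$ of at most $C\rho^{-k}$ Borel sets of diameter at most $\rho$. The next
estimate needs no lower bound on $p$, and it loses only one power of $d$. We use
the convention $0/0=0$.

\begin{lemma}\label{lem:local}
Let $X$ be a random point of the support, and let $Y,Y'$ be random points within
$a\rho$ of $X$, where $a\le C$. For an integer $i\ge0$, let $R_i$ be
$\Phi_\sigma(\cdot-Y)$ minus its Taylor polynomial in $Y$ of degree $i-1$ about $Y'$,
with $R_0=\Phi_\sigma(\cdot-Y)$. Then
\[
\|\E R_i\|_j^2\le C_i\,d\,a^{2i}\sum_{A\in\mathcal C}\frac{\Prob(X\in A)^2}{p(A)} .
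\]
If $X\sim p$, then the sum equals one.
\end{lemma}

\begin{proof}
Let $p^A$ be $p$ conditioned on $A$, so that $p_\sigma=\sum_Ap(A)p^A_\sigma$. The map
$(y,t)\mapsto|y|^2/t$ is convex and homogeneous of degree one. Therefore
\[
\frac{|\E R_i|^2}{p_\sigma}
\le\sum_A\frac{\Prob(X\in A)^2}{p(A)}\,\frac{|\E[R_i\mid X\in A]|^2}{p^A_\sigma}
\le\sum_A\frac{\Prob(X\in A)^2}{p(A)}\,
\E\Bigl[\frac{|R_i|^2}{\phi_\sigma(\cdot-X_A)}\Bigm|X\in A\Bigr],
\]
where $X_A\sim p^A$ is independent of the other variables. By Taylor's formula,
$R_i$ is a constant times an average of functions $\partial_v^i\Phi_\sigma(\cdot-y)$
with $|v|\le4a\sigma$ and $|y-X_A|\le C\sigma$. Rescale to $\sigma=1$. For a unit
vector $e$,
\[
|\partial_e^i\Phi_1(z)|\le C_i(1+|e\cdot z|)^i(1+|z|)\phi_1(z),\qquad
\frac{\phi_1(z)^2}{\phi_1(z+b)}=e^{|b|^2}\phi_1(z-b).
\]
So $\int|\partial_v^i\Phi_1(z)|^2/\phi_1(z+b)\,\dd z\le C_id|v|^{2i}$ for $|b|\le C$.
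\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Put $\rho_*=\epsilon^{1/(1+\alpha)}$. The definition of $\kappa$ gives
\begin{equation}\label{eq:three}
\lambda\le\epsilon^2,\qquad\lambda\le\rho_*^{k+2\alpha},\qquad\lambda\le\epsilon^{k_*}.
\end{equation}
Fix an integer $r\ge k/\gamma$ and put $\delta=N^{-1/r}$, so that
$\delta^{-k}\le N^\gamma$. We use Richter's theorem \cite{richter}: given a
probability measure and $D$ integrable functions, some probability measure with at
most $D+1$ atoms, in any prescribed set of full measure, gives these functions the
same integrals.

\emph{Case 1: $\rho\ge\rho_*$.} Split the support into $C(\delta\rho)^{-k}$ sets of
diameter at most $\delta\rho$. On each, replace $p$ by a measure with at most $Cd^r$
atoms and the same moments of degree less than $r$. Call the result $\pi$. Couple
$X\sim p$ and $X'\sim\pi$ so that they lie in the same set, and expand
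$\Phi_\sigma(\cdot-X)$ and $\Phi_\sigma(\cdot-X')$ about a fixed point of that set. The
Taylor polynomials of degree $r-1$ have equal expectations. Lemma~\ref{lem:local}
with $i=r$ and $a=\delta$ bounds both remainders, giving
$\|\pi-p\|_j^2\le CdN^{-2}$. The number of atoms is $K\lesssim\rho^{-k}$. Finally,
$\lambda\rho^{2-k}\le\epsilon^2$ holds at $\rho=1$ and at $\rho=\rho_*$ by
\eqref{eq:three}, and hence between them.

In the other two cases, let $\ell_-$ and $\ell_+$ be the largest dyadic lengths with
$\ell_-^\beta\le\epsilon$ and $\ell_+^\beta\le\rho$. Note that $\ell_-\ge1/N$. Let
$\bar p$ be the law of $G_{\ell_-}(U)$. Lemma~\ref{lem:local} with $X=G(U)$ and $i=1$
gives
\[
\|\bar p-p\|_j^2\le Cd(\epsilon/\rho)^2,
\]
so it is enough to approximate $\bar p$.

\emph{Case 2: $\epsilon\le\rho<\rho_*$ and $\mathcal Q=\Ptame$.} Split the leaves into
$C(\delta\rho)^{m-k}$ classes of diameter at most $\delta\rho$, and choose a leaf
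$G^\circ$ in each. Condition on the class of $G$ and on the dyadic cube $Q$ of side
$\ell_-$ that contains $U$. On $Q$, the polynomial $G_{\ell_-}$ has at most $Cd$
coefficients. By Richter's theorem there is a random leaf $G'$, taking at most
$Cd^r$ values in the same class, whose coefficients have the same joint moments of
degree less than $r$. Take $G'$ conditionally independent of $(G,U)$, and let $\pi$
be the unconditional law of $G'_{\ell_-}(U)$.

Expand $\Phi_\sigma(\cdot-G_{\ell_-}(U))$ and $\Phi_\sigma(\cdot-G'_{\ell_-}(U))$ about
$G^\circ(U)$. The Taylor polynomials of degree $r-1$ again have equal expectations.
Lemma~\ref{lem:local} with $X=G(U)$, $i=r$ and $a=C(\delta+\epsilon/\rho)$ gives
$\|\pi-\bar p\|_j^2\le Cd(\epsilon/\rho)^2$. The number of patches is
$K\lesssim\rho^{m-k}\epsilon^{-m/\beta}$. The required inequality
$\lambda\rho^{2+m-k}\epsilon^{-m/\beta}\le\epsilon^2$ holds at $\rho=\epsilon$ and at
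$\rho=\rho_*=\epsilon^{1/\beta}$ by \eqref{eq:three}, and hence between them.

\emph{Case 3: $\epsilon\le\rho<\rho_*$ and $\mathcal Q=\Pall$.} For each dyadic
$\ell\in[\ell_-,\ell_+]$, draw the leaf $G$ and, independently, a uniformly chosen
dyadic cube $Q$ of side $\ell$. Define the random signed measure
\[
\nu_\ell=\mathrm{Law}\bigl(G_\ell(U_Q)\mid G,Q\bigr)
-\mathrm{Law}\bigl(G_{2\ell}(U_Q)\mid G,Q\bigr),
\]
omitting the second term when $\ell=\ell_+$. Then $\sum_\ell\E\nu_\ell=\bar p$.

For $A\in\mathcal C$ put $t_A=\Prob(G(U_Q)\in A\mid G,Q)$. The set $G^{-1}(A)$ has
diameter at most $L\rho$, so $t_A\le(L\rho/\ell)^m$. Also $\E t_A=p(A)$. Apply
Lemma~\ref{lem:local} conditionally on $(G,Q)$, with $X=G(U_Q)$ and $i=1$; for
$\ell=\ell_+$ use $i=0$ and $\ell_+^\beta\asymp\rho$. This gives
\begin{equation}\label{eq:var}
\E\|\nu_\ell\|_j^2\le Cd\Bigl(\frac{\ell^\beta}\rho\Bigr)^2\sum_A\frac{\E t_A^2}{p(A)}
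\le Cd\,\rho^{m-k-2}\ell^{2\beta-m}.
\end{equation}
We claim that
\begin{equation}\label{eq:tri}
\lambda\,\rho^{m-k+2}\ell^{2\beta-m}\le\epsilon^4
\qquad\text{whenever }\ \epsilon\le\ell^\beta\le\rho\le\rho_* .
\end{equation}
In logarithmic coordinates this is a linear inequality on a triangle, so it
suffices to check the vertices. At $\rho=\ell^\beta=\epsilon$ it reads
$\lambda\le\epsilon^{k_*}$. The other two vertices have $\rho=\rho_*$ and
$\ell\in[\rho_*,\rho_*^{1/\beta}]$, since $1+\alpha\le\beta$. By \eqref{eq:three}, at the
two ends of this interval the left side is at most
\[
\rho_*^{\,4+2\alpha+2(\beta-1)}\qquad\text{and}\qquad\rho_*^{\,4+2\alpha+m(1-1/\beta)} .
\]
By the definition of $\alpha$, both are at most $\rho_*^{4+4\alpha}=\epsilon^4$. This
proves \eqref{eq:tri}.

Dyadic rounding costs only a constant, so \eqref{eq:var} and \eqref{eq:tri} give
$\E\|\nu_\ell\|_j^2\le Cd\lambda^{-1}(\epsilon/\rho)^4$. For each of the $O(B)$ lengths,
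average $K_0=\lceil\lambda^{-1}(\epsilon/\rho)^2\rceil$ independent copies of $\nu_\ell$,
and let $\pi$ be the sum of these independent averages. It uses at most $CBK_0$
patches, and
\[
\E\|\pi-\bar p\|_j^2\le\frac1{K_0}\sum_\ell\E\|\nu_\ell\|_j^2\le CdB(\epsilon/\rho)^2 .
\]
Some realization of $\pi$ satisfies this bound.
\end{proof}

\subsection{Construction of the Networks}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Put $n=dB^2$. Write $\Phi_\sigma*\pi=(\Psi_0,\Psi_1)$, and note that
$\Phi_\sigma*p=(p_\sigma,p_\sigma f_p)$. Let $g$ be the vector
\[
\Psi_1\big/\max\bigl(\Psi_0,\ e^{-4n}\phi_\sigma(0)\bigr)
\]
with its coordinates clipped to $[-B,B]$. We first show that $g$ is accurate, and
then that a small network reproduces it. Events of probability $O(N^{-4})$ may be
ignored, since by Cauchy--Schwarz they contribute $O(dB^2N^{-2})$ to $\Err_j$.

\emph{Accuracy.} Split the unit ball into at most $(CN^2)^d$ sets of diameter at
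most $\sigma_J$. With probability $1-O(N^{-4})$, the set containing $X$ has mass at
least $2e^{-n}$, and all coordinates of $Z$ and of $f_p(X+\sigma Z,\sigma)$ lie in
$[-B,B]$. For the last assertion, note that conditional expectations of standard
Gaussian variables are sub-Gaussian, by Jensen's inequality. On this event
\[
p_\sigma(X+\sigma Z)\ge2e^{-n}e^{-(\sqrt n+1)^2/2}\phi_\sigma(0)\ge2e^{-4n}\phi_\sigma(0).
\]
Put $\Delta=\Phi_\sigma*(\pi-p)=(\Delta_0,\Delta_1)$. If $|\Delta_0|\le p_\sigma/2$, then
the floor is inactive and
\[
|g-f_p|\le|\Psi_1/\Psi_0-f_p|=|\Delta_1-\Delta_0f_p|/\Psi_0\le C\sqrt n\,|\Delta|/p_\sigma .
\]
Otherwise $|g-f_p|\le2\sqrt n\le4\sqrt n\,|\Delta|/p_\sigma$. Hence
$\Err_j(g;p)\le Cn(\|\pi-p\|_j^2+N^{-2})$.

\emph{Computation.} Because of the floor, $g$ is $e^{Cn}$-Lipschitz as a function of
$(\Psi_0,\Psi_1)/\phi_\sigma(0)$, of $(x,\sigma)$, and of the coefficients defining
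$\pi$. To find $g$ within $1/N$ for $x\in[-N^2,N^2]^d$, we may therefore round the
inputs and coefficients to $O(n)$ bits, and compute the contribution of each patch
within $e^{-Cn}$. For a Dirac mass this is one exponential. Otherwise it is the
average over a cube $Q$ of
\[
\Bigl(1,\ \frac{x-P(u)}\sigma\Bigr)e^{-|x-P(u)|^2/2\sigma^2},
\]
where $P$ is a $C$-Lipschitz polynomial of bounded degree within $C\sigma_j$ of a
leaf.

Only those $u$ with $|x-P(u)|\le C\sqrt n\,\sigma_j$ matter. To locate them, bisect $Q$
repeatedly, keeping a subcube of side $h$ and center $u$ only if
$|x-P(u)|\le C'(h+\sqrt n\,\sigma_j)$. Stop when $h\le\sigma_j$, which takes $O(B)$
generations. For large $C'$ no relevant point is discarded. By the lower Lipschitz
bound on the leaf, at most $Cn^{m/2}$ subcubes survive in each generation. On those
of the last generation the exponent is $O(n)$. Replace the exponential by its
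Taylor polynomial of degree $O(n)$, and integrate the resulting polynomial in $m$
variables exactly. All of this takes time polynomial in $n$, so it can be done by a
Boolean circuit with $n^C$ gates \cite[Theorem 6.6]{ab}. Adding the $K$
contributions and dividing gives a circuit for $g$ with $Kn^C$ gates.

\emph{Conversion.} On bits, a NAND gate is $1-(y+y'-1)_+$. The leading binary digit
of $t\in[0,1)$ is
\[
b=\bigl(A(2t-1)+1\bigr)_+-\bigl(A(2t-1)\bigr)_+
\]
unless $-1/A<2t-1<0$, and replacing $t$ by $2t-b$ gives the next digit. Take for $A$ a
power of two of order $N^C$. Each input has density at most $CN^2$, so with
probability $1-O(N^{-4})$ the inputs are in range and, after rescaling to $[0,1)$, all
their $O(n)$ digits are found correctly. Multiplication by powers of two, and
assembly of the output from its digits, need only the weights $-1,\frac12,1,2$. The
resulting network has size at most $Kn^C$.
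\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
\emph{Construction.} Fix an Ahlfors regular compact subset of $[0,1]^{d-n-1}$ of
dimension $k-n-1$: a point, a cube, or a product of Cantor sets. Let $F$ be a maximal
$w$-separated subset of it, so that $|F|\asymp w^{-(k-n-1)}$. Let $\mu$ be the uniform
probability measure on $\Omega=[0,1]^n\times(\R/\mathbb Z)\times F$. We identify
$\Omega$ with a subset of the unit ball through the smooth bi-Lipschitz map
\[
(u,z,y)\mapsto\frac1{3\sqrt d}\bigl((1+u_1)\cos2\pi z,\ (1+u_1)\sin2\pi z,\ u_2,\dots,u_n,\ y\bigr).
\]
Its covering numbers are $O(r^{-k})$. Projecting an estimator to nearest points of
$\Omega$ at most doubles its error, so we assume that $\hat q$ is carried by $\Omega$.

Fix non-zero $\chi\in C_c^\infty((0,1)^n)$ and $H\in C_c^\infty((0,1))$. Let
$\Theta=\{0\}$ if $M=1$, and $\Theta=(w/\ell)\mathbb Z^n\cap[0,1)^n$ otherwise, so that
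$|\Theta|=M$. Let $I$ be the set of indices $i=(\theta,u_0,z_0,y_0)$ with
$\theta\in\Theta$, $u_0\in\ell\mathbb Z^n\cap[0,1)^n$, $z_0\in w\mathbb Z\cap[0,1)$ and
$y_0\in F$. With $\{\cdot\}$ the fractional part, define
\[
\psi_i(u,z,y)=\chi\Bigl(\frac{u-u_0}\ell\Bigr)\,
H^{(n+1)}\Bigl(\frac{\{z-\theta\cdot u-z_0\}}w\Bigr)\,\mathbf 1_{y=y_0}.
\]
These functions have mean zero, and those with the same $\theta$ have disjoint
supports. They share a squared $L^2(\mu)$ norm $v\asymp\ell^nw^{k-n}$, and
$|I|v\asymp M$. For $\xi\in\R^I$ put $g_\xi=\sum_i\xi_i\psi_i$. Our family is
\[
p_\xi=\Bigl(1+\frac{c_0a}M\,g_\xi\Bigr)\mu,\qquad\xi\in\{-1,1\}^I,
\]
where $c_0$ is a small constant. The densities are at least $\frac12$.

\emph{Membership.} The measure $p_\xi$ is the average over $\theta$ of the measures
with densities $1+c_0a\sum\xi_i\psi_i$, summed over the indices with slope $\theta$.
Fix $\theta$ and $y$, and put $z'=z-\theta\cdot u$. This density is then the
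$z'$-derivative of
\[
z'\mapsto z'+c_0aw\,R(u/\ell,z'/w),
\]
where $R$ is a signed sum of disjoint translates of $\chi\otimes H^{(n)}$. For small
$c_0$ this is a diffeomorphism of the circle. By the implicit function theorem in
the rescaled variables, its inverse is $\zeta\mapsto\zeta+aw\tilde R(u/\ell,\zeta/w)$,
where $\tilde R$ and its derivatives up to order $\lceil\beta\rceil$ are bounded by a
constant. Thus $p_\xi$ is the law of
\begin{equation}\label{eq:leaf}
\bigl(u,\ \theta\cdot u+\zeta+aw\tilde R(u/\ell,\zeta/w),\ y\bigr)
\end{equation}
for independent uniform $u,\zeta,\theta,y$. Since $aw\le\ell^\beta$, this is a graph
over $u$ with bounded $C^\beta$ norm. So $p_\xi\in\Pall$ if $n=m$.

If $M=1$, the graph depends on $(\zeta,y)$ in a Lipschitz way, in the uniform norm,
because $a\le1$ and $F$ is $w$-separated. So $p_\xi\in\Ptame$ if also $n=m$. If $n=m-1$
and $\ell=w$, then $M=1$, and \eqref{eq:leaf} is bi-Lipschitz with bounded $C^\beta$
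norm jointly in $(u,\zeta)$. Its restrictions to $\zeta\in[0,\frac12]$ and
$\zeta\in[\frac12,1]$, reparametrized linearly, are $m$-dimensional leaves. They depend
on $y\in F$ in a Lipschitz way, and $F$ has covering numbers $O(r^{-(k-m)})$, so again
$p_\xi\in\Ptame$.

\emph{Almost orthogonality.} Two distinct functions $\psi_i,\psi_{i'}$ can overlap
only if they have the same $(u_0,y_0)$ and different slopes. Put
$\nu=(\theta-\theta')\ell/w\in\mathbb Z^n\setminus\{0\}$. Integrating in $z$ gives
\[
\langle\psi_i,\psi_{i'}\rangle=\pm\frac{\ell^nw}{|F|}\int\chi(u)^2A^{(2n+2)}(\nu\cdot u+t)\,\dd u
\]
for some $t$, where the bounded function $A$ is the $1/w$-periodization of the
autocorrelation of $H$. Integrating by parts $2n+2$ times, in the coordinate where
$\nu$ is largest, bounds this by $Cv|\nu|^{-2n-2}$. Given $i$ and $\nu$, the supports
meet for at most $C|\nu|$ values of $z_0'$. The absolute row sums of the Gram matrix
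are therefore $O(v)$, and
\begin{equation}\label{eq:bessel}
\|g_\xi\|_{L^2(\mu)}^2\le Cv|\xi|^2\qquad\text{for all }\xi\in\R^I.
\end{equation}

\emph{The signs cannot be learned.} Let $\xi$ be uniformly random, and let $\bar\xi$
be its conditional expectation given $N$ samples from $p_\xi$. If $\xi$ and $\xi'$
differ in one place, then by \eqref{eq:hard},
\[
\mathrm{KL}\bigl(p_\xi^{\otimes N}\|p_{\xi'}^{\otimes N}\bigr)\le CN(c_0a/M)^2v\le Cc_0^2 .
\]
Now $\E|\bar\xi_i|$ is the total variation distance between the laws of the data given
$\xi_i=1$ and given $\xi_i=-1$. By convexity and Pinsker's inequality,
$\E\bar\xi_i^2\le\E|\bar\xi_i|\le Cc_0$. For small $c_0$, \eqref{eq:bessel} then gives
$\E\|g_{\bar\xi}\|^2\le\frac12|I|v$, whereas $\E\|g_\xi\|^2=|I|v$. The function
$g_\xi-g_{\bar\xi}$ has conditional mean zero given the data, so its integral against
$\hat q$ has mean zero. Consequently
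\begin{equation}\label{eq:gap}
\E\int(g_\xi-g_{\bar\xi})\,\dd(p_\xi-\hat q)
=\frac{c_0a}M\bigl(\E\|g_\xi\|^2-\E\|g_{\bar\xi}\|^2\bigr)\ge c\,a .
\end{equation}

\emph{Conclusion.} Let $\Lambda$ be the Lipschitz constant of $g_\xi$ on $\Omega$. Since
$F$ is $w$-separated,
\[
w\Lambda\le C\sup\bigl(|g_\xi|+w|\nabla_{u,z}g_\xi|\bigr).
\]
At each point, $g_\xi$ and $w\nabla_{u,z}g_\xi$ are sums of at most $M$ independent,
bounded, centered terms, and their derivatives are bounded by a power of $N$.
Hoeffding's inequality on a net of polynomial size gives
\[
\E(\Lambda-\Lambda_0)_+\le c_1N^{-2},\qquad\Lambda_0=C\sqrt{M\ln N}/w,
\]
where $c_1$ is as small as we wish if $C$ is large. The Lipschitz constant of
$g_{\bar\xi}$ is at most the conditional expectation of $\Lambda$ given the data. Since
$\Wass\le2$, it follows from \eqref{eq:gap} that
\[
c\,a\le2\Lambda_0\,\E\,\Wass(\hat q,p_\xi)+4c_1N^{-2}.
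\]
As $a\ge N^{-2}$, the last term can be absorbed on the left. Hence
$\E\,\Wass(\hat q,p_\xi)\ge c\,aw/\sqrt{M\ln N}$ on average over $\xi$, and so for
some $\xi$.
\end{proof}

\end{document}
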